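# Computing the Whole Pareto Set of Convex Criteria: Oracle Complexity and an Asymptotically Optimal Conjugate Gradient Method for the Quadratic Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of $m\ge2$ smooth convex criteria and of their gradients are needed to compute the whole Pareto set, in the sense of minimizing every weighted sum within $\varepsilon$. The number $m$ is fixed, randomized methods are allowed, and the worst case is taken over all dimensions. For strongly convex quadratic criteria with a fixed condition number $\kappa>1$, we show that a conjugate gradient method restarted from Galerkin solutions is optimal up to a factor $1+o(1)$ as $\varepsilon\to0$. For two such criteria, the optimal number of evaluations is asymptotic to $\ln^2(1/\varepsilon)/(8\alpha\beta)$, where $e^{-\alpha}$ is the classical conjugate gradient rate and $\beta$ is an explicit ratio of elliptic integrals. For general convex criteria with $1$-Lipschitz gradients, condition number $\kappa\in[2,\infty]$ and solutions in the unit ball, the optimal number has order $\min\{\kappa,1/\varepsilon\}^{1/2}\varepsilon^{-(m-1)/2}$ for small $\varepsilon$.

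**Keywords.** Multicriteria optimization, Pareto set, conjugate gradient method, oracle complexity, Zolotarev numbers.

## 1 Introduction

When several criteria conflict, a decision-maker needs a set of compromises to choose from. This Pareto set is usually approximated by solving many scalarized problems, or by running a multicriteria descent method from many starting points.

The conjugate gradient (CG) methods of [14] and the explicit bi-criteria method of Elboulqe and El Maghri [8] are of the second kind. The method of [8] is motivated by the efficiency of CG and by the wish to explore the Pareto front, and it is tested on the fronts produced by 200 runs. Its convergence theorem, however, concerns a single run. So do the rates in [9, 22] and the lower bounds in [20]. These results do not say what the whole set costs, how much work can be shared between its points, or whether avoiding scalarization reduces the cost.

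In this work we answer these questions, in the worst-case sense, for the problem

$$(P)\qquad \underset{x\in\mathbb R^n}{\text{Minimize}}\ F(x):=\big(F_1(x),\dots,F_m(x)\big),$$

where the criteria are smooth and convex.

Let us recall the situation for one quadratic criterion whose Hessian $A$ has condition number at most $\kappa$. The linear CG method, that is, the Fletcher–Reeves method with exact steplengths, satisfies (see, e.g., [18])

$$\|x^k-x^*\|_A\le2e^{-\alpha(\kappa)k}\|x^0-x^*\|_A,\qquad \alpha(\kappa)=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}. \tag{1}$$

Thus about $\ln(1/\varepsilon)/(2\alpha)$ gradients give accuracy $\varepsilon$ in value, and this rate is optimal in high dimension [16].

Several results are known for families of problems. If one of two Hessians is a multiple of the identity, a single Krylov space serves all weights [10]. Solutions of general parameter-dependent linear systems lie close to subspaces of small dimension, which is exploited by reduced basis and low-rank methods [5, 13, 15]. For one parameter, the number of points needed to approximate the optimal values has order $\varepsilon^{-1/2}$ [11], but this does not count the work of finding them. Analytic solution paths can be learned with $O(\ln^2(1/\varepsilon)\ln\ln(1/\varepsilon))$ gradients [6].

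To our knowledge, no matching lower bound on the number of gradients has been proved for the whole Pareto set. We prove such bounds for all randomized methods, with or without scalarization, when $m$ is fixed and $n$ is unrestricted. For two quadratic criteria with fixed $\kappa>1$, the optimal number of evaluations as $\varepsilon\to0$ is

$$(1+o(1))\,\frac{\ln^2(1/\varepsilon)}{8\,\alpha(\kappa)\beta(\kappa)},\qquad \beta(\kappa)=\pi\,\frac{K(1/\kappa)}{K\big(\sqrt{1-\kappa^{-2}}\big)}, \tag{2}$$

where $K(k)=\int_0^{\pi/2}(1-k^2\sin^2t)^{-1/2}dt$. In particular, no method converges to the whole Pareto set at a linear rate independent of the dimension.

First, we describe a Pareto set conjugate gradient method (PSCG) and bound its cost by the widths of the Pareto set. Its ingredients are known: Galerkin starting points [3], and a reduced basis analysed through determinants as in [5]. Next, we prove that PSCG is asymptotically optimal on quadratic criteria for every $m$. The main new step is a determinant inequality which limits the progress that one evaluation can make on all Pareto points together. Finally, the same inequality gives the optimal order for non-quadratic convex criteria.

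## 2 The PSCG method

### 2.1 The problem and the cost model

Throughout, $m\ge2$ is fixed, $\Lambda$ is the unit simplex of $\mathbb R^m$, and $F_\lambda=\sum_i\lambda_iF_i$. We write $t_+=\max\{t,0\}$ and $\mathbf 1=(1,\dots,1)$. The symbols $c_m,C_m$ denote positive constants depending only on $m$. Let $\kappa\in\,]1,\infty]$.

**Assumption A**

1. Each $F_i$ has a $1$-Lipschitz gradient and is $(1/\kappa)$-strongly convex (merely convex if $\kappa=\infty$).
2. For each $\lambda\in\Lambda$, the function $F_\lambda$ has a minimizer $x(\lambda)$ with $\|x(\lambda)\|\le1$.

A Lipschitz constant $L$ and a radius $R$ are reduced to this case by replacing $\varepsilon$ with $\varepsilon/(LR^2)$. Let $\mathcal C_\kappa$ be the class of problems, in all dimensions, satisfying Assumption A. For $\kappa<\infty$, let $\mathcal Q_\kappa$ be its subclass of quadratic problems.

A *query* at $x$ returns $F(x)$ and the Jacobian $JF(x)$. A *method* chooses its queries and its output by arbitrary measurable rules, using previous answers and a random seed.

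**Definition 2.1** *An $\varepsilon$-solution of $(P)$ is a map $\hat x:\Lambda\to\mathbb R^n$ such that*

$$F_\lambda(\hat x(\lambda))-\min F_\lambda\le\varepsilon,\qquad\forall\lambda\in\Lambda.$$

*For a class $\mathcal P$, the complexity $N(\mathcal P,\varepsilon)$ is the least $N$ with the following property. In each dimension, some method making at most $N$ queries returns an $\varepsilon$-solution with probability at least $1/2$ on every problem of $\mathcal P$.*

The returned map may not make further queries. Arithmetic is exact and is not counted.

**Remark 2.1**

1. If $\kappa<\infty$, then $\{x(\lambda):\lambda\in\Lambda\}$ is exactly the Pareto set, and every $\varepsilon$-solution satisfies
$$\|\hat x(\lambda)-x(\lambda)\|\le\sqrt{2\kappa\varepsilon},\qquad\forall\lambda\in\Lambda. \tag{3}$$
2. The weights only label the output. Suppose that a method, such as a multistart descent method, queries for each $\lambda$ some point $y$ with $F(y)\le F(x(\lambda))+\varepsilon\mathbf 1$. Selecting the best queried point for each $\lambda$ gives an $\varepsilon$-solution, so our lower bounds apply to it.

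### 2.2 Widths of the Pareto set

In Sections 2.2, 2.3 and 3.2, the criteria are quadratic and $\kappa<\infty$ is fixed. There, unspecified constants and the meaning of "$\ell$ large" depend only on $m$ and $\kappa$. We multiply the criteria by $\kappa$ and write

$$\nabla F_i(x)=A_ix-b_i,\qquad I\preceq A_i\preceq\kappa I,\qquad \ell=\tfrac12\ln(1/\varepsilon).$$

With $A_\lambda=\sum\lambda_iA_i$ and $b_\lambda=\sum\lambda_ib_i$, we have $x(\lambda)=A_\lambda^{-1}b_\lambda$. The Kolmogorov widths of the Pareto set are

$$d_j=\min_{\dim V\le j}\ \max_{\lambda\in\Lambda}\ \operatorname{dist}(x(\lambda),V),\qquad j\ge0,$$

where $V$ is a linear subspace. The complexity will be expressed through

$$\mathcal E(\ell)=\sup_{\mathcal Q_\kappa}\ \sum_{j\ge0}(\ell+\ln d_j)_+ .$$

If the $J$ columns of a matrix $Y$ lie within distance $\eta$ of the Pareto set, projection on an optimal subspace shows that its singular values satisfy

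$$\sigma_{j+1}(Y)\le\sqrt J\,(d_j+\eta). \tag{4}$$

We need one result from rational approximation. For disjoint compact subsets $E,E'$ of the Riemann sphere, let $Z_j$ be the infimum of $\max_E|r|/\min_{E'}|r|$ over nonzero rational functions $r$ of degree at most $j$. Say that $(E,E')$ has *type* $\omega>1$ if a Möbius map takes it to $([1/\omega,\omega],[-\infty,0])$. The complement of such a pair is conformally an annulus with ratio of radii $e^{\beta(\omega)}$, and

$$e^{-\beta(\omega)j}\le Z_j\le4e^{-\beta(\omega)j}. \tag{5}$$

The lower bound is due to Gonchar [12]. The upper bound follows from Zolotarev's solution (see [2, Section 3]). Moreover, $\beta$ is positive and continuous, and $\beta(\omega)\sim\pi^2/(2\ln\omega)$ as $\omega\to\infty$.

**Lemma 2.1** *Let $\Sigma,T$ be compact real intervals with $s\tau<1$ on $\Sigma\times T$, such that $(\Sigma,1/T)$ has type $\omega$. There are $c,C>0$, depending only on these intervals, such that the following hold for every $j\ge1$.*

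*(i) All the functions $s\mapsto1/(1-s\tau)$, $\tau\in T$, are within uniform distance $Ce^{-\beta(\omega)j}$ of one space of functions on $\Sigma$ of dimension at most $j$.*

*(ii) There are nodes $s_i\in\Sigma$ and $\tau_k\in T$ for which the smallest singular value of $\big(1/(1-s_i\tau_k)\big)_{i,k\le j}$ is at least $cj^{-1}e^{-\beta(\omega)j}$.*

**Proof** (i) Choose $r=p_1/p_2$, in lowest terms, whose ratio in the definition of $Z_j$ is at most $2Z_j$. For $\tau\ne0$, the function

$$s\longmapsto\frac1{1-s\tau}\Big(1-\frac{r(s)}{r(1/\tau)}\Big)$$

is a polynomial of degree less than $j$ divided by $p_2(s)$. It differs from $1/(1-s\tau)$ by at most $CZ_j$. The case $\tau=0$ follows by continuity.

(ii) Let $\Delta_j$ be the largest absolute determinant of such a matrix, with $\Delta_0=1$. By Cauchy's determinant formula, adding the nodes $(s,\tau)$ to $j-1$ pairs multiplies the determinant by

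$$\frac1{1-s\tau}\,\frac{r(s)}{r(1/\tau)},\qquad r(z)=\prod_{i<j}\frac{z-s_i}{1-z\tau_i}.$$

Hence $\Delta_j\ge cZ_{j-1}\Delta_{j-1}$. By Cramer's rule, the entries of the inverse of a maximizing matrix are bounded in absolute value by $\Delta_{j-1}/\Delta_j$. The result follows from (5). □

**Proposition 2.1** *For $\ell$ large, the following hold.*

*(i) For every problem of $\mathcal Q_\kappa$, at most $C_m(1+\ln\kappa)^{m-1}\ell^{m-1}$ indices satisfy $d_j>e^{-\ell}$. Consequently, $\mathcal E(\ell)\le C_m(1+\ln\kappa)^{m-1}\ell^m$.*

*(ii) With $\omega=\big(1+(\sqrt\kappa-1)/m\big)^{1/2}$, we have $\mathcal E(\ell)\ge c_m\,\beta(\omega)^{1-m}\ell^m$.*

*(iii) If $m=2$, then $\mathcal E(\ell)=\ell^2/(2\beta(\kappa))+O(\ell\ln\ell)$.*

**Proof** (i) Since $x(\lambda)$ is homogeneous of degree zero, we may normalize $\lambda$ so that its largest coordinate is $1$. Cover the range $[0,1]$ of each other coordinate by $[0,1/(m\kappa)]$ and by intervals whose endpoints have ratio at most $2$. This gives at most $C_m(1+\ln\kappa)^{m-1}$ boxes.

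In a box with upper corner $\lambda^0$, we have

$$A_\lambda\preceq A_{\lambda^0}\preceq2A_\lambda+I\preceq3A_\lambda .$$

Thus $R_\lambda=I-A_{\lambda^0}^{-1}A_\lambda$ has norm at most $2/3$ in the $A_{\lambda^0}$-norm. The vector

$$\sum_{k<p}R_\lambda^kA_{\lambda^0}^{-1}b_\lambda=x(\lambda)-R_\lambda^px(\lambda)$$

is within $\sqrt\kappa(2/3)^p$ of $x(\lambda)$. It is a polynomial of degree at most $p$ in $m-1$ variables, so it lies in a fixed space of dimension at most $(p+1)^{m-1}$. Take $p=\lceil3\ell\rceil$ and add these spaces over all boxes. The bound on $\mathcal E$ follows since $d_j\le1$.

(ii) For $\Sigma=[1-\sqrt\kappa,0]$ and $T=[0,1/m]$, the pair $(\Sigma,1/T)$ has type $\omega$. Put

$$\beta=\beta(\omega),\qquad j=\lfloor\ell/(4m^2\beta)\rfloor,\qquad J=j^{m-1},\qquad\delta=e^{-2(m-1)\beta j},\qquad\nu=1/(2\sqrt J).$$

Let $Y_0$ be the matrix of Lemma 2.1(ii). For $\ell$ large, its smallest singular value is at least $e^{-2\beta j}$.

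We define a problem with one block of $m-1$ variables for each $(i_1,\dots,i_{m-1})\in\{1,\dots,j\}^{m-1}$. On this block, let

$$A_\lambda=\kappa^{1/4}\Big(\operatorname{diag}(1-s_{i_k}\lambda_k)_{k<m}-\delta\Gamma\Big),\qquad b_\lambda=\kappa^{1/4}\nu e_1,$$

where $\Gamma$ is the adjacency matrix of the path with $m-1$ vertices. These expressions are affine in $\lambda$, so they define $m$ criteria. For $\ell$ large, the spectra lie in $[1,\kappa]$ and each block of $x(\lambda)$ has norm at most $2\nu$. The problem is therefore admissible.

By Cramer's rule, the last coordinate of this block of $x(\lambda)$ is

$$\nu\delta^{m-2}\Big(\prod_{k<m}(1-s_{i_k}\lambda_k)^{-1}+O(\delta^2)\Big).$$

Let $(\lambda_1,\dots,\lambda_{m-1})$ range over $\{\tau_1,\dots,\tau_j\}^{m-1}$. The products above form the $(m-1)$-fold Kronecker power of $Y_0$, whose smallest singular value is at least $\delta$. By (4),

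$$d_{J-1}\ge J^{-1/2}\nu\delta^{m-2}\big(\delta-O(J\delta^2)\big)\ge e^{-2m^2\beta j}\ge e^{-\ell/2}.$$

Hence $\mathcal E(\ell)\ge J\ell/2$.

(iii) Put $\rho=(\kappa-1)/(\kappa+1)$, $\Sigma=[-\rho,\rho]$ and $T=[-1,1]$. The map $z\mapsto(1+z)/(1-z)$ shows that $(\Sigma,1/T)$ has type $\kappa$. Write $\beta=\beta(\kappa)$ and $\tau=\lambda_2-\lambda_1$.

Let $\bar A=(A_1+A_2)/2$ and $\bar x=x(\frac12,\frac12)$. The spectrum of $W=\frac12\bar A^{-1/2}(A_1-A_2)\bar A^{-1/2}$ lies in $\Sigma$. Since $b_\lambda-A_\lambda\bar x$ is linear in $\tau$, there is a vector $v$ such that

$$x(\lambda)=\bar x+\tau\bar A^{-1/2}(I-\tau W)^{-1}v .$$

Taking $\tau=1$ gives $\|v\|\le4\sqrt\kappa$. Lemma 2.1(i), applied to the eigenvalues of $W$, yields $d_{j+1}\le Ce^{-\beta j}$. Summing, we get $\mathcal E(\ell)\le\ell^2/(2\beta)+O(\ell)$.

Conversely, let $J=\lceil\ell/\beta\rceil$ and collect the nodes $s$ of Lemma 2.1(ii) for all sizes $j\le J$. There are at most $J^2$ of them. With one variable for each node and $\nu=(1-\rho)/J$, define

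$$F_{1,2}(x)=\frac{\kappa+1}2\sum_s\Big(\frac{1\pm s}2\,x_s^2-\nu x_s\Big).$$

The spectra lie in $[1,\kappa]$, and $x_s(\lambda)=\nu/(1-s\tau)$, so $\|x(\lambda)\|\le1$. By (4), we have $d_{j-1}\ge cJ^{-5/2}e^{-\beta j}$ for $1\le j\le J$. Summing gives the lower bound. □

### 2.3 Complexity of PSCG

The method keeps a subspace $V$ on which the action of every $A_i$ is known. One query at $v$ gives all the products $A_iv$.

**PSCG algorithm pseudocode**

**Step 0: Initialisation.**

- Query at $0$ to obtain the $b_i$. Set $V=\{0\}$, $\eta=e^{-\ell}$ and $\eta'=e^{-\ell-\sqrt\ell}$.

**Step 1: Approximate Pareto set.**

- For $\lambda\in\Lambda$, let $\hat x(\lambda)$ minimize $F_\lambda$ over $V$, and put $r(\lambda)=\|A_\lambda\hat x(\lambda)-b_\lambda\|$.

**Step 2: Stopping criterion.**

- If $r(\lambda)\le\eta$ for all $\lambda\in\Lambda$, return $\hat x$. Otherwise choose any $\lambda$ with $r(\lambda)>\eta$.

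**Step 3: Conjugate gradient run.**

- Apply linear CG to $F_\lambda$, starting from $\hat x(\lambda)$, until an iterate $y$ satisfies $\|A_\lambda y-b_\lambda\|\le\eta'$.

**Step 4: Updated subspace.**

- Query at $y$, set $V:=V+\mathbb Ry$ and go to Step 1.

Steps 1 and 2 need no query, since $\hat x$ and $r^2$ are rational functions with known coefficients. For $m=2$, the space $V$ has a basis $(p^k)$ which is conjugate with respect to both Hessians, and the output has the explicit form

$$\hat x(\lambda)=\sum_k\frac{\lambda_1\langle b_1,p^k\rangle+\lambda_2\langle b_2,p^k\rangle}{\lambda_1\langle A_1p^k,p^k\rangle+\lambda_2\langle A_2p^k,p^k\rangle}\,p^k .$$

**Proposition 2.2** *For $\ell$ large, PSCG returns an $\varepsilon$-solution of every problem of $\mathcal Q_\kappa$ after at most*

$$\mathcal E(\ell)/\alpha(\kappa)+O\big(\ell^{m-1/2}\ln\ell\big)$$

*queries.*

**Proof** At termination, strong convexity bounds every gap by $\eta^2/2\le\varepsilon$.

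Suppose that $J$ rounds have been completed. In round $j$, let $\lambda^j$ be the chosen weight, $r_j>\eta$ its initial residual and $y^j$ the final iterate. Let $h_j$ be the distance from $y^j$ to $V_{j-1}=\operatorname{span}\{y^1,\dots,y^{j-1}\}$.

We have $\|y^j-x(\lambda^j)\|\le\eta'$. The starting point is the projection of $x(\lambda^j)$ on $V_{j-1}$ in the $A_{\lambda^j}$-norm, so

$$r_j\le\kappa\operatorname{dist}(x(\lambda^j),V_{j-1})\le\kappa(h_j+\eta').$$

For $\ell$ large, it follows that $\eta<r_j\le2\kappa h_j$. By (1), the residual after $k$ iterations is at most $2\sqrt\kappa\,e^{-\alpha(\kappa)k}r_j$. Round $j$ therefore costs at most $\ln(h_j/\eta')/\alpha(\kappa)+O(1)$ queries.

The product $h_1\cdots h_J$ equals the product of the singular values of the matrix $(y^1,\dots,y^J)$. Hence (4) gives

$$J\big(\sqrt\ell-\ln(2\kappa)\big)\le\sum_{j=1}^J\ln\frac{h_j}{\eta'}\le\mathcal E(\ell+\sqrt\ell)+J\ln(2\sqrt J). \tag{6}$$

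By Proposition 2.1(i),

$$\mathcal E(\ell+\sqrt\ell)\le\mathcal E(\ell)+O(\ell^{m-1/2})=O(\ell^m).$$

Thus (6) fails for $J=\lceil\ell^m\rceil$, and the algorithm stops before that round. Using (6) again, we obtain $J=O(\ell^{m-1/2})$. Adding the costs of the rounds and applying the second inequality of (6) completes the proof. □

## 3 Optimality of PSCG

### 3.1 A lower bound for all methods

We shall hide the Pareto set of a given problem behind parallel copies of the tridiagonal chain used in scalar lower bounds [17]. One query may advance along all the chains at once, so it is not enough to count the coordinates that have been reached. We measure progress by a determinant instead.

Fix $q\in\,]0,1[$ and $J\ge1$. In the space of square-summable sequences of vectors of $\mathbb R^J$, put

$$\xi(y)=(y,qy,q^2y,\dots),\qquad B(v_1,v_2,\dots)=(v_2,v_3,\dots).$$

The next identity is a form of the determinant formula for Blaschke–Potapov products [19]. We give a direct proof.

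**Lemma 3.1** *Let $V$ be a finite-dimensional space of finitely supported sequences with $BV\subseteq V$. The symmetric matrix $G$ defined by*

$$\langle Gy,y\rangle=(1-q^2)\operatorname{dist}(\xi(y),V)^2$$

*satisfies $0\preceq G\preceq I$ and $\det G=q^{2\dim V}$.*

**Proof** The bounds follow from $(1-q^2)\|\xi(y)\|^2=\|y\|^2$. Regard $B$ as an operator on $V$, and define $C:V\to\mathbb R^J$ by $Cv=v_1$. Then $B$ is nilpotent and $B^*B+C^*C=I$.

For $v\in V$, we have $\langle\xi(y),v\rangle=\langle y,Rv\rangle$, where $R=C(I-qB)^{-1}$. The projection of $\xi(y)$ on $V$ is therefore $R^*y$, and $G=I-(1-q^2)RR^*$. Since $\det(I-qB)=1$,

$$\begin{aligned}\det G&=\det\big(I-(1-q^2)R^*R\big)\\&=\det\big((I-qB)^*(I-qB)-(1-q^2)(I-B^*B)\big)\\&=\det\big((qI-B)^*(qI-B)\big)=q^{2\dim V}.\qquad\square\end{aligned}$$

Let $f_1,\dots,f_m$ be differentiable strongly convex criteria on $\mathbb R^p$, not necessarily quadratic, with Pareto points $u(\lambda)$. Fix $a,\delta>0$ and a linear map $\Pi:\mathbb R^p\to\mathbb R^J$ of norm at most $1$.

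For integers $D\ge1$ and $M\ge J$, regard $\mathbb R^J$ as a subspace of $\mathbb R^M$ and put $\mathcal Z=(\mathbb R^M)^D$. Define

$$S(z_1,\dots,z_D)=(0,z_1,\dots,z_{D-1}),\qquad X_0=\{(y,0,\dots,0):y\in\mathbb R^J\},$$

and let $\xi_D(y)\in\mathcal Z$ consist of the first $D$ terms of $\xi(y)$. For an orthogonal map $U$ of $\mathcal Z$ which fixes $X_0$ pointwise, we call

$$F_i(u,z)=f_i(u)+\frac a2\big\|(I-qS)\big(Uz-\delta\,\xi_D(\Pi u)\big)\big\|^2,\qquad i=1,\dots,m, \tag{7}$$

a *lift* of $f$. The singular values of $I-qS$ lie in $[1-q,1+q]$. The Pareto points of the lift are

$$\big(u(\lambda),\ \delta\,U^T\xi_D(\Pi u(\lambda))\big). \tag{8}$$

**Proposition 3.1** *Let $\lambda^1,\dots,\lambda^J\in\Lambda$ and $y^j=\Pi u(\lambda^j)$. Suppose that, in every dimension, some method makes at most $N$ queries and, on every lift of $f$, returns with probability at least $1/2$ points within distance $\eta$ of all the $J$ corresponding points (8). Then*

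$$q^N\,\big|\det(y^1,\dots,y^J)\big|\le\Big(\frac{3\eta\sqrt{1-q^2}}{q\delta}\Big)^J. \tag{9}$$

**Proof** Choose $D\ge N+2$ with $q^{2D}\le q^{2N+2}/2$, and let $M=16JD(N+J)$. Draw $U$ from the Haar measure on the orthogonal maps fixing $X_0$ pointwise. Put $H=(I-qS)^T(I-qS)$.

The vector $(I-qS)\xi_D(y)=(y,0,\dots,0)$ is fixed by $(I-qS)^T$ and by $U^T$. Expanding (7), we see that the answer to a query $(u,z)$ is determined by $u$, $z$ and $U^THUz$.

We may assume that exactly $N$ queries are made. Let $z^1,\dots,z^N$ be their $z$-components, and let $z^{N+1},\dots,z^{N+J}$ be those of the returned points. Define

$$X_t=X_{t-1}+\operatorname{span}\{Uz^t,HUz^t\},$$

where $HUz^t$ is omitted for $t>N$.

*Revealing the rotation.* Condition on the seed of the method, and reveal $U$ progressively so that $U^T$ is known on $X_t$ after stage $t$. By invariance of the Haar measure, $U$ is at each moment uniform among the orthogonal maps compatible with what has been revealed.

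The vector $z^t$ is determined before stage $t$. Its component orthogonal to $U^TX_{t-1}$, if nonzero, is mapped by $U$ to a uniformly distributed direction of $X_{t-1}^\perp$. We generate this direction by projecting a new standard Gaussian vector $g^t\in\mathcal Z$ on $X_{t-1}^\perp$. If $t\le N$, we then reveal $U^THUz^t$. This constructs $U$ together with independent standard Gaussian vectors such that

$$Uz^t\in X_{t-1}+\mathbb Rg^t,\qquad t=1,\dots,N+J. \tag{10}$$

*Removing the random directions.* Let $Y\subseteq\mathbb R^M$ be spanned by the $D(N+J)$ blocks of the vectors $g^t$. It is a uniformly distributed subspace, so its orthogonal projector satisfies

$$\mathbb E\sum_{j\le J}\|P_Ye_j\|^2=JD(N+J)/M=1/16 .$$

With probability at least $3/4$, we thus have $\|P_Yy\|\le\|y\|/2$ for all $y\in\mathbb R^J$. Fix an outcome for which this holds and the method succeeds.

The restriction of $I-P_Y$ to $\mathbb R^J$ then has a left inverse of norm at most $2$. Composing it with $I-P_Y$ gives a map $\Theta:\mathbb R^M\to\mathbb R^J$ with $\|\Theta\|\le2$, which is the identity on $\mathbb R^J$ and vanishes on $Y$.

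Apply $\Theta$ to each block of $\mathcal Z$. The resulting map commutes with $H$ and annihilates every $g^t$. Put $V_t=\Theta X_t$ and $v^t=\Theta Uz^t$. By (10),

$$V_0=X_0,\qquad v^t\in V_{t-1},\qquad V_t=V_{t-1}+\mathbb RHv^t\qquad(t\le N).$$

Also $v^{N+j}\in V_N$ for every $j$. Since the method succeeds,

$$\delta\operatorname{dist}(\xi_D(y^j),V_N)\le2\eta,\qquad j=1,\dots,J. \tag{11}$$

*Shift invariance.* Extend all vectors by zeros to infinite sequences. We claim that $V_t$ is supported on the first $t+1$ blocks and is invariant under $B$, for $t\le N$. This is clear for $t=0$. If it holds for $t-1$, then

$$Hv^t=(1+q^2)v^t-qBv^t-qSv^t,$$

so $V_t=V_{t-1}+\mathbb RSv^t$. Since $BSv^t=v^t$, the claim follows.

*The determinant.* The space $V_N$ contains $X_0=\ker B$. Hence $V=BV_N$ is invariant under $B$, has dimension at most $N$, and satisfies

$$\operatorname{dist}(\xi(y),V_N)=q\operatorname{dist}(\xi(y),V).$$

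Let $G$ be the matrix of Lemma 3.1 for $V$. Then $\det G\ge q^{2N}$, and $G\succeq q^{2N}I$ because $0\preceq G\preceq I$. By the choice of $D$,

$$\operatorname{dist}(\xi_D(y),V_N)^2=\frac{q^2\langle Gy,y\rangle-q^{2D}\|y\|^2}{1-q^2}\ge\frac{q^2\langle Gy,y\rangle}{2(1-q^2)}.$$

With (11), this gives $\langle Gy^j,y^j\rangle\le8\eta^2(1-q^2)/(q\delta)^2$. Hadamard's inequality

$$\det G\cdot\det(y^1,\dots,y^J)^2\le\prod_j\langle Gy^j,y^j\rangle$$

now proves (9). □

**Remark 3.1** Random rotations are used in [4] to reduce adaptive matrix-vector algorithms to block Krylov algorithms, with a quadratic increase in the number of products. The map $\Theta$ avoids any increase here, which is what preserves the constant in (2). A lower bound proportional to the number of vectors sought was proved for eigenvector computations in [21], by a different argument.

### 3.2 The optimal rate for quadratic criteria

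We now establish the main theorem.

**Theorem 3.1** *Fix $m\ge2$ and $1<\kappa<\infty$, and let $\varepsilon\to0$.*

*(i) The worst-case number of queries of PSCG on $\mathcal Q_\kappa$ is $(1+o(1))N(\mathcal Q_\kappa,\varepsilon)$, and*

$$N(\mathcal Q_\kappa,\varepsilon)\sim\mathcal E(\ell)/\alpha(\kappa).$$

*(ii) If $m=2$, then*

$$N(\mathcal Q_\kappa,\varepsilon)\sim\frac{\ln^2(1/\varepsilon)}{8\,\alpha(\kappa)\beta(\kappa)}.$$

*(iii) If $\kappa\ge2$, then for all $\varepsilon$ below a threshold depending on $m$ and $\kappa$,*

$$c_m\le\frac{N(\mathcal Q_\kappa,\varepsilon)}{\sqrt\kappa\,(\ln\kappa)^{m-1}\ln^m(1/\varepsilon)}\le C_m .$$

**Proof** By Proposition 2.1, $\mathcal E(\ell)$ has order $\ell^m$. In view of Proposition 2.2, assertion (i) will follow from

$$N(\mathcal Q_\kappa,\varepsilon)\ge\mathcal E(\ell)/\alpha(\kappa)-o(\ell^m). \tag{12}$$

Take any problem $F$ of $\mathcal Q_\kappa$, and let $J$ be the number of its widths exceeding $e^{-\ell}$. Then $J=O(\ell^{m-1})$, and we may assume $J\ge1$. Lifting can increase the condition number, so we first decrease it slightly while almost preserving these widths.

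Put $\theta=\ell^{-3}$, let $\bar\lambda$ be the barycentre of $\Lambda$, and write $\lambda'=(1-\theta)\lambda+\theta\bar\lambda$. Let $d'_j$ be the widths of $\{x(\lambda'):\lambda\in\Lambda\}$. For $k=\lceil2\kappa\ell\rceil$, the vector

$$\tilde x(\lambda)=x(\lambda)-(I-A_\lambda/\kappa)^kx(\lambda)$$

is a polynomial in $\lambda$ of degree at most $k$, within $e^{-2\ell}$ of $x(\lambda)$.

Markov's inequality bounds the derivative of a polynomial of degree $k$ on $[0,1]$ by $2k^2$ times its uniform norm. Apply it on the segments from $\bar\lambda$ to $\lambda$. For any orthogonal projector $P$, we get

$$\max_\Lambda\|P\tilde x(\lambda')\|\ge(1-2k^2\theta)\max_\Lambda\|P\tilde x(\lambda)\| .$$

For $\ell$ large, this gives $d_j\le2d'_j+3e^{-2\ell}$. Hence $d'_j\ge d_j/4$ for $j<J$.

Let $W=(1-\theta)I+\theta A_{\bar\lambda}$ and $\kappa'=\kappa-\theta(\kappa-1)$. Since $A_{\bar\lambda}\succeq I$,

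$$W\preceq(1-\theta)A_i+\theta A_{\bar\lambda}\preceq\kappa'W .$$

Define

$$f_i(u)=\frac1{4\sqrt{\kappa\kappa'}}\,\big((1-\theta)F_i+\theta F_{\bar\lambda}\big)\big(2\sqrt\kappa\,W^{-1/2}u\big).$$

The Hessians of these criteria have spectra in $[\sqrt{\kappa/\kappa'},\sqrt{\kappa\kappa'}]$. Their Pareto points $u(\lambda)=W^{1/2}x(\lambda')/(2\sqrt\kappa)$ have norm at most $1/2$. Their Pareto set has widths at least $d_j/(8\sqrt\kappa)$ for $j<J$.

Choose $\lambda^1,\dots,\lambda^J$ successively, so that each $u(\lambda^j)$ is as far as possible from the span of its predecessors. Let $\Pi$ be the orthogonal projection on the span of these points, identified with $\mathbb R^J$. Then

$$\big|\det\big(\Pi u(\lambda^1),\dots,\Pi u(\lambda^J)\big)\big|\ge\prod_{j<J}\frac{d_j}{8\sqrt\kappa}. \tag{13}$$

Consider the lifts of $f$ with

$$q=e^{-\alpha(\kappa')},\qquad a=\sqrt{\kappa/\kappa'}\,(1-q)^{-2},\qquad\delta=\theta^2 .$$

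For $\delta=0$, their Hessians would have spectra in $[\sqrt{\kappa/\kappa'},\sqrt{\kappa\kappa'}]$. This interval is at distance at least $c\theta$ from the endpoints of $[1,\kappa]$, and the coupling changes the Hessians by $O(\theta^2)$ in norm. By (8), the Pareto points have norm at most $1$ for $\ell$ large. All these lifts therefore belong to $\mathcal Q_\kappa$, in the scaling of Section 2.2.

By (3), Proposition 3.1 applies with $N=N(\mathcal Q_\kappa,\varepsilon)$ and $\eta=\sqrt{2\kappa}\,e^{-\ell}$. Taking logarithms in (9) and using (13), we obtain

$$\alpha(\kappa')N\ge\sum_{j<J}(\ell+\ln d_j)-O(\ell^{m-1}\ln\ell).$$

The error term is uniform in $F$, and $\alpha(\kappa')\to\alpha(\kappa)$. Taking the supremum over $F$ proves (12).

Assertion (ii) follows from (i) and Proposition 2.1(iii). For $\kappa\ge2$, the quantity $1/\alpha(\kappa)$ has order $\sqrt\kappa$, and the number $\omega$ of Proposition 2.1(ii) satisfies $1/\beta(\omega)\ge c_m\ln\kappa$. Thus (iii) follows from the first two parts of that proposition. □

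**Remark 3.2**

1. For $m=2$, the Pareto set needs about $\ell/\beta$ dimensions at accuracy $e^{-\ell}$ in the worst case, and one CG solve costs about $\ell/\alpha$ queries. The optimal cost is half their product, so sharing work between the solves saves a factor $2$ and no more. As $\kappa\to\infty$, the constant $1/(8\alpha\beta)$ is asymptotic to $\sqrt\kappa\ln\kappa/(8\pi^2)$.
2. The hard bi-criteria problems have $b_1=b_2$. Hence (ii) is also the complexity of solving $(tA_1+(1-t)A_2)x=b$ for all $t\in[0,1]$, when a query returns both products $A_1v$ and $A_2v$. Their dimension is polynomial in $\ln(1/\varepsilon)$. It must grow, since $n+1$ queries determine any quadratic problem.
3. For $m\ge3$, the theorem proves that PSCG is asymptotically optimal, but it does not evaluate a leading constant.

## 4 Non-quadratic criteria

For general convex criteria, Proposition 3.1 shows that an accelerated continuation method is optimal up to a constant factor. The grid in the upper bound is a variant of Dudley's approximation of convex bodies [7].

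**Theorem 4.1** *There is an absolute constant $\varepsilon_0>0$ such that, for $m\ge2$, $2\le\kappa\le\infty$ and $0<\varepsilon\le\varepsilon_0$,*

$$c_m\le\frac{N(\mathcal C_\kappa,\varepsilon)}{\min\{\kappa,1/\varepsilon\}^{1/2}\,\varepsilon^{-(m-1)/2}}\le C_m .$$

*In particular, without strong convexity the complexity has order $\varepsilon^{-m/2}$.*

**Proof** *Upper bound.* Let $\mathbb B$ be the closed unit ball. After subtracting $F(0)$, Assumption A gives $|F_i|\le2$ on $\mathbb B$ and $\|\nabla F_i\|\le4$ on $3\mathbb B$. Define

$$\Psi(y)=\max_{\lambda\in\Lambda}\Big\{\langle\lambda,y\rangle-\tfrac12\|\lambda\|^2\Big\},\qquad\Phi(x,w)=\Psi(F(x)+w)+\frac\varepsilon4\|x\|^2 .$$

The gradient of $\Psi$ is the projection on $\Lambda$, so it is $1$-Lipschitz. The function $\Phi$ is jointly convex. In $x$, it is strongly convex with modulus $\mu=1/\kappa+\varepsilon/2$, and its gradient is $C_m$-Lipschitz on $3\mathbb B$. For $x\in\mathbb B$, put

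$$\operatorname{gap}(x,w)=\Phi(x,w)-\min_{\mathbb B}\Phi(\cdot,w).$$

The accelerated projected gradient method [1] on $\mathbb B$ makes its queries in $3\mathbb B$. After $k$ steps, its gap is at most $C_m\|x^0-x^*\|^2/k^2$. By strong convexity, it divides the gap by $3$ in at most $C_m\mu^{-1/2}$ queries.

The function $w\mapsto\min_{\mathbb B}\Phi(\cdot,w)$ is convex, and $\Phi(x,\cdot)$ has a $1$-Lipschitz gradient. Therefore

$$\operatorname{gap}(x,w+e)\le\operatorname{gap}(x,w+e)+\operatorname{gap}(x,w-e)\le2\operatorname{gap}(x,w)+\|e\|^2. \tag{14}$$

Cover $[-5,5]^{m-1}\times\{0\}$ by a grid of spacing $\sqrt{\varepsilon/(4m)}$, and traverse it by steps between neighbours. At each node $w$, compute a point $x^w\in\mathbb B$ with gap at most $\varepsilon/4$, starting from the preceding point. By (14), one division by $3$ suffices at every node except the first, which needs $O(\ln(1/\varepsilon))$ divisions. The total cost, including a query at each $x^w$, is at most $C_m\mu^{-1/2}\varepsilon^{-(m-1)/2}$.

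Given $\lambda$, choose $t\in\mathbb R$ so that $w^*=\lambda-F(x(\lambda))+t\mathbf 1$ has last coordinate zero. Its other coordinates lie in $[-5,5]$, so some node satisfies $\|w-w^*\|^2\le\varepsilon/4$. Since $\nabla\Psi(F(x(\lambda))+w^*)=\lambda$, we have

$$\begin{aligned}\langle\lambda,F(x^w)+w\rangle-\tfrac12\|\lambda\|^2&\le\Phi(x^w,w)\le\Phi(x(\lambda),w)+\varepsilon/4\\&\le\langle\lambda,F(x(\lambda))+w\rangle-\tfrac12\|\lambda\|^2+\tfrac12\|w-w^*\|^2+\varepsilon/2 .\end{aligned}$$

Thus $F_\lambda(x^w)\le\min F_\lambda+\varepsilon$. Selecting the best computed point for each $\lambda$ gives an $\varepsilon$-solution.

*Lower bound.* Fix a smooth function $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty[$. There is an absolute constant $\gamma\in\,]0,1/4]$ such that, in every dimension and for every unit vector $e$, the gradient and Hessian of $v\mapsto\gamma\chi(\|v\|)\langle v,e\rangle$ have norm at most $1/20$.

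Put $h=C_0\sqrt\varepsilon$, where the absolute constant $C_0$ is chosen below, and $\bar\kappa=\min\{\kappa,(4h)^{-2}\}$. For $\varepsilon_0$ small, $\bar\kappa\ge2$. Choose $J\ge c_mh^{1-m}$ weights $\lambda^j$ at mutual distances at least $4h$. On $\mathbb R^m\times\mathbb R^J$, let $v^j=(\lambda^j/2,0)$ and

$$\phi(v)=\tfrac12\|v\|^2-\gamma h\sum_{j=1}^J\chi\big(\|v-v^j\|/h\big)\,\langle v,(0,e_j)\rangle .$$

The supports of the terms in the sum have disjoint interiors. Hence

$$0.95\,I\preceq\nabla^2\phi\preceq1.05\,I,\qquad\|\nabla\phi(v)-v\|\le h,\qquad\nabla\phi\big(v^j+\gamma h(0,e_j)\big)=v^j. \tag{15}$$

Define $q\in\,]0,1[$ by $\big((1+q)/(1-q)\big)^2=2\bar\kappa/3$, and put

$$\theta=1-q,\qquad\delta=\sqrt\theta/20,\qquad a=1.05^{-3}(1+q)^{-2}.$$

Then $q>1/15$ and $\bar\kappa^{-1/2}\le\theta\le3\bar\kappa^{-1/2}$. For $u=(t,y)\in\mathbb R^m\times\mathbb R^J$, set

$$f_i(t,y)=a\big(\phi(t,\theta y)-t_i/2\big),\qquad\Pi(t,y)=y .$$

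The Pareto points solve $\nabla\phi(t,\theta y)=(\lambda/2,0)$. By (15),

$$\|u(\lambda)\|\le1/2+h/\theta\le3/4,\qquad\Pi u(\lambda^j)=(\gamma h/\theta)\,e_j .$$

Let us check that all lifts are admissible. We have $\|\delta\xi_D(y)\|\le\|y\|/20$. Thus their Pareto points lie in $\mathbb B$, and the linear map $(u,z)\mapsto(u,Uz-\delta\xi_D(\Pi u))$ has singular values in $[0.95,1.05]$. By (7) and (15), their Hessians lie between

$$0.95^3a\theta^2I\succeq\bar\kappa^{-1}I\qquad\text{and}\qquad1.05^3a(1+q)^2I=I .$$

The lifts therefore belong to $\mathcal C_{\bar\kappa}\subseteq\mathcal C_\kappa$.

Apply Proposition 3.1 with $N=N(\mathcal C_\kappa,\varepsilon)$ and $\eta=\sqrt{2\bar\kappa\varepsilon}$. It gives

$$q^N\Big(\frac{\gamma C_0}3\sqrt{\bar\kappa\varepsilon}\Big)^J\le\big(1800\sqrt{\bar\kappa\varepsilon}\big)^J .$$

With $C_0=16200/\gamma$, we get $q^N\le3^{-J}$. Since $\ln(1/q)\le\theta/q\le45/\sqrt{\bar\kappa}$, it follows that

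$$N\ge\frac{J\sqrt{\bar\kappa}}{45}\ge c_m\min\{\kappa,1/\varepsilon\}^{1/2}\,\varepsilon^{-(m-1)/2}.\qquad\square$$
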